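# EXACT SEMIDEFINITE RECOVERY OF MULTIDIMENSIONAL GAUSSIAN SIGNALS FROM THE STFT MAGNITUDE BELOW HALF OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ptychography recovers an image from its Short-Time Fourier Transform (STFT) magnitude. In one dimension, simulations suggest that the semidefinite relaxation of this problem succeeds when the step $L$ and the window length $W$ satisfy $2L\le W$, and fails otherwise. We prove that less overlap suffices in higher dimensions. We consider noiseless data, complex white Gaussian signals and any nowhere-vanishing window with bounded peak-to-average power. Our guarantees fail with probability at most $Ce^{-cW^2}$ times the number of window positions. In two dimensions, the relaxation is exact if $2L\le W+(1-\epsilon)\sqrt\kappa$, where $\kappa$ is given by the second moments of the window, provided that $O(M)$ positions are added to the $M\times M$ raster. For the rectangular window this permits 14% overlap, and 28% suffices for a large raster with no added positions. In three or more dimensions, the relaxation is exact on the plain raster whenever $L<W$, which is also necessary for uniqueness.

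***Index Terms***— Short-Time Fourier Transform magnitude, ptychography, semidefinite relaxation, phase transition.

## 1. INTRODUCTION

In STFT phase retrieval, a window is moved across a signal and the Fourier magnitude of each windowed section is recorded. The problem arises in speech processing [1] and, for images, in ptychography [2]. Overlap between sections makes recovery possible, but it also increases the acquisition time and the radiation dose. It is therefore important to know how much overlap a given algorithm needs.

Jaganathan, Eldar and Hassibi [3] showed that almost all 1D signals are identifiable when $L<W$, and that the semidefinite relaxation of [4] is exact when $L=1$. They observed a sharp transition at $2L=W$ in simulations with Gaussian signals and a rectangular window. In [5], they conjectured exactness for most signals when $2L\le W$, and proved it when the first $\lfloor L/2\rfloor+1$ samples are known.

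For images, the relaxation has been tested experimentally [6], but the available theory concerns other methods or measurements. Uniqueness and local convergence of projection methods are known for a random window [7]. Methods that linearly invert a band of the lifted matrix need a unit step or additional masks [8, 9]. A semidefinite method for the Gaussian window on the line is analyzed in [10], and exactness with independent random masks is proved in [11, 12]. Noiseless multidimensional data can also be treated by polynomial factorization [13], which gives no information about the relaxation.

In this work, we analyze the relaxation in dimension $d\ge2$, with one prescribed window and no known samples. We make two contributions:

*(i) Uniqueness guarantees:* When $d\ge2$, the spectrum of a section typically has exact zeros, and each zero is a linear equation for the signal. For almost all signals, we give conditions on the number of zeros alone under which these equations determine the signal up to a scalar (Theorem 3.1).

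*(ii) Exactness of the relaxation:* For Gaussian signals and windows with bounded peak-to-average power, we prove the guarantees stated in the abstract (Theorem 4.2). In two dimensions, a section has about $\kappa$ zeros and contributes $L^2$ unknowns, so the zeros alone cannot suffice when $L$ is well above $\sqrt\kappa$. We show that positive semidefiniteness reduces the relevant number of unknowns from $L^2$ to $(2L-W)^2$, once a few extra positions have fixed two edges of the image. The relaxation is then exact even where the zeros leave a constant fraction of the unknowns free.

Several ingredients come from earlier work. Spectral zeros were used in phase retrieval by Wackerman and Yagle [14], and related ideas appear in the null initialization [15] and in reconstruction from zero crossings [16]. Lemma 3.2 extends Harris's uniform position argument [17] to overlapping sections. Lemma 4.1 is a lifted form of the extrapolation from extreme autocorrelation lags in [1, 18], in the spirit of [5]. The mean number of zeros is a standard calculation [19], and its concentration is proved by the method of Nazarov and Sodin [20].

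Section 2 sets up the problem. Sections 3 and 4 prove the uniqueness and recovery guarantees. Section 5 evaluates them for specific windows, and Section 6 lists what remains open.

## 2. PROBLEM SETUP

Let $d\ge2$, $W\ge3$ and $B=\{0,\dots,W-1\}^d$. Throughout, the window $\mathbf w\in\mathbb C^B$ is fixed and nowhere-vanishing, i.e., it has no zero entry. Let $1\le L<W$, $M\ge2$ and $N=W+(M-1)L$. The signal $\mathbf x$ is a complex array on $\Omega=\{0,\dots,N-1\}^d$. The *section* at position $a$ is $a+B\subset\Omega$, and its transform is

$$Y_a(\theta;\mathbf x)=\sum_{n\in B}w[n]\,x[a+n]\,e^{-jn\cdot\theta},\qquad \theta\in(\mathbb R/2\pi\mathbb Z)^d. \tag{1}$$

We consider two sets of positions $\mathcal S$:

- The *raster* $\mathcal R=\{0,L,\dots,(M-1)L\}^d$. Two of its positions are *adjacent* if they differ by $L$ in one coordinate and agree in the others. Adjacent sections share at least $W\ge3$ samples.
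- The *seeded raster* $\mathcal R_s$, for $d=2$ and $2\le s\le N-W+1$. It consists of $\mathcal R$, the *seed* $\{0,\dots,s-1\}^2$, and the midpoints $(iL+\lfloor L/2\rfloor,0)$ and $(0,iL+\lfloor L/2\rfloor)$ for $0\le i\le M-2$. It has at most $M^2+2M+s^2$ positions.

Let $\Theta$ be a DFT grid with at least $2W-1$ points per axis. The problem is

$$\text{find }\ \mathbf y\quad\text{s.t.}\quad |Y_a(\theta;\mathbf y)|=|Y_a(\theta;\mathbf x)|\quad\text{for } a\in\mathcal S,\ \theta\in\Theta. \tag{P}$$

A trigonometric polynomial of degree at most $W-1$ in each variable is determined by its values on $\Theta$. Hence the data give $|Y_a(\theta;\mathbf x)|^2$ for every $\theta$.

*Trivial ambiguities:* The global phase of $\mathbf x$ is lost. On a raster with $L\ge W$, every section would have its own free phase, so the assumption $L<W$ is necessary.

We use the following notation:

- $Z_a=\{\theta: Y_a(\theta;\mathbf x)=0\}$ is the set of *zeros* of section $a$, and $k_a=|Z_a|$.
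- $\mathcal K(\mathbf x)$ is the space of all $\mathbf y$ such that $Y_a(\cdot\,;\mathbf y)$ vanishes on $Z_a$ for every $a\in\mathcal R$.
- $T=W-L$ is the overlap. The *core* of section $a$ is $a+\{T,\dots,W-T-1\}^d$. Its side is $(2L-W)_+$, where $t_+=\max(t,0)$.
- $\mathbf w$ is *$\rho$-flat* if $\max_n|w[n]|^2\le\rho\,\|\mathbf w\|^2/W^d$.
- For $d=2$, $\Sigma$ is the covariance matrix of the probability distribution $|w[n]|^2/\|\mathbf w\|^2$ on $B$, and

$$\kappa=2\pi\sqrt{\det\Sigma}. \tag{2}$$

For the rectangular window, $\rho=1$ and $\kappa=\pi(W^2-1)/6$.

## 3. UNIQUE RECOVERY

In this section, we show that the equations given by the zeros have no accidental dependencies. The zeros of a section are the real points among the complex solutions of two polynomial equations. For $d=2$, these solutions can be permuted arbitrarily, one section at a time, by moving the parameters around a loop. Consequently, the real solutions are as informative as any other subset of the same size.

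**Theorem 3.1.** *On the raster $\mathcal R$, the following hold for almost all $\mathbf x\in\mathbb C^\Omega$.*

1. *If $d=2$ and $k_a\ge\lceil N/M\rceil^2+8$ for all $a$, then $\mathcal K(\mathbf x)=\mathbb C\mathbf x$.*
2. *If $d\ge3$ and every section has a zero, then $\mathcal K(\mathbf x)=\mathbb C\mathbf x$.*
3. *Let $d=2$, and let $a$ satisfy $k_a\ge(2L-W)_+^2$. If $\mathbf y$ is supported on the core of section $a$ and $Y_a(\cdot\,;\mathbf y)$ vanishes on $Z_a$, then $\mathbf y=0$.*

We first set up the algebra. Put $D=W-1$ and $\mathbf D=(D,\dots,D)$. Let $\mathcal P$ be the space of polynomials of degree at most $D$ in each of $d$ variables, viewed as sections of the very ample line bundle $\mathcal O(\mathbf D)$ on $\mathbb X=(\mathbb P^1)^d$. For two independent arrays $\mathbf x,\mathbf x'\in\mathbb C^\Omega$, define

$$P_a^{\mathbf x}(z)=\sum_{n\in B}w[n]x[a+n]z^n,\qquad Q_a^{\mathbf x'}(z)=\sum_{n\in B}\overline{w[n]}\,x'[a+n]z^{\mathbf D-n}.$$

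Let $\Gamma_a\subset\mathbb X$ be their common zero set. The linear map $\pi_a:(\mathbf x,\mathbf x')\mapsto(P_a^{\mathbf x},Q_a^{\mathbf x'})$ is onto $\mathcal P^2$. When $\mathbf x'=\bar{\mathbf x}$ and $z_i=e^{-j\theta_i}$,

$$P_a^{\mathbf x}(z)=Y_a(\theta;\mathbf x),\qquad z^{-\mathbf D}Q_a^{\mathbf x'}(z)=\overline{Y_a(\theta;\mathbf x)}. \tag{3}$$

We therefore regard $Z_a$ as a subset of $\Gamma_a$.

A property of $(\mathbf x,\mathbf x')$ is *generic* if it holds outside a countable union of zero sets of nonzero holomorphic functions, each defined on a ball. Such a property holds at $(\mathbf x,\bar{\mathbf x})$ for almost all $\mathbf x$. Indeed, if $f$ is holomorphic and nonzero, then the real-analytic function $f(\mathbf x,\bar{\mathbf x})$ has the same Taylor coefficients as $f$, so its zero set has measure zero.

*Proof of Theorem 3.1.* We may assume that $\mathbf x$ is nowhere-vanishing and that Lemmas 3.1 and 3.2 below hold at $(\mathbf x,\bar{\mathbf x})$, the latter for the finitely many subspaces $E$ used here. To $z\in\Gamma_a$ we attach the functional $\mathbf y\mapsto P_a^{\mathbf y}(z)$, which is defined up to a nonzero factor.

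*Part 1.* Consider the functionals attached to the zeros of all sections. Call a zero *redundant* if its functional has a nonzero coefficient in some linear relation among them. Let $\mathcal V$ be the set of positions that have a redundant zero, and let $\mathcal U=\mathcal R\setminus\mathcal V$. Let $\mathcal K_{\mathcal V}$ be the common null space of the functionals of the zeros in $\mathcal V$. No relation involves a zero from $\mathcal U$, so

$$\dim\mathcal K(\mathbf x)=\dim\mathcal K_{\mathcal V}-\sum_{a\in\mathcal U}k_a. \tag{4}$$

Let $a\in\mathcal V$, and let $z\in Z_a$ be redundant. Deleting $z$ does not change the span of the functionals from $\mathcal V$. By Lemma 3.2, replacing $z$ by any $z'\in\Gamma_a\setminus Z_a$ does not change their rank. The functional of $z'$ therefore lies in this span. Hence $P_a^{\mathbf y}$ vanishes on all of $\Gamma_a$ whenever $\mathbf y\in\mathcal K_{\mathcal V}$ and $a\in\mathcal V$.

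If $\mathcal U$ is empty, Lemma 3.1(c), applied to adjacent sections, gives $\mathcal K(\mathbf x)=\mathbb C\mathbf x$.

Suppose that $\mathcal U$ is not empty. Every connected component of $\mathcal V$ is adjacent to a position in $\mathcal U$, so there are at most $4|\mathcal U|$ components. By Lemma 3.1(b) and (c), the restriction of $\mathcal K_{\mathcal V}$ to the sections of one component has dimension at most two.

Since $N/M=L+(W-L)/M$, we have

$$[\,iN/M,\ (i+1)N/M)\subset[\,iL,\ iL+W)\qquad\text{for }0\le i<M.$$

Products of these intervals partition $\Omega$ into tiles, one inside each section, each with at most $\lceil N/M\rceil^2$ samples. A sample not covered by $\mathcal V$ lies in the tile of a position in $\mathcal U$. Therefore

$$\dim\mathcal K_{\mathcal V}\le\big(\lceil N/M\rceil^2+8\big)|\mathcal U|.$$

Now (4) gives $\dim\mathcal K(\mathbf x)\le0$, which contradicts $\mathbf x\in\mathcal K(\mathbf x)$.

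*Part 2.* Take a zero of section $a$. By (3) and Lemma 3.1(a), the functions $\operatorname{Re}Y_a$ and $\operatorname{Im}Y_a$ have independent differentials there. Complete them to real-analytic coordinates, and extend these holomorphically. In the resulting chart, $\Gamma_a$ is $\{0\}\times\mathbb C^{d-2}$ and $Z_a$ is $\{0\}\times\mathbb R^{d-2}$.

A polynomial that vanishes on $Z_a$ thus vanishes on an open subset of the connected complex manifold $\Gamma_a$, and hence on all of it. Lemma 3.1(c) completes the proof.

*Part 3.* Let $E$ be the space of signals supported on the core, and let $b=\dim E=(2L-W)_+^2$. Let $\psi_0$ and $\psi_1$ be the coefficients of $1$ and $z^{\mathbf D}$ in $P_a^{\mathbf x}$. For almost all $\mathbf x$, we have $|\psi_0|\ne|\psi_1|$.

Suppose that $\mathbf y\in E$ and that $P_a^{\mathbf y}$ vanishes on $\Gamma_a$. By Lemma 3.1(b), $P_a^{\mathbf y}=\alpha P_a^{\mathbf x}+\beta Q_a^{\bar{\mathbf x}}$. The core contains no corner of the section, so

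$$\alpha\psi_0+\beta\bar\psi_1=0,\qquad \alpha\psi_1+\beta\bar\psi_0=0.$$

Thus $\alpha=\beta=0$ and $\mathbf y=0$. It follows that some $b$ points of $\Gamma_a$ give independent functionals on $E$. By Lemma 3.2, any $b$ points do, and in particular any $b$ points of $Z_a$. □

**Lemma 3.1.** *For generic $(\mathbf x,\mathbf x')$, the following hold at all positions.*

*(a) The differentials of $P_a^{\mathbf x}$ and $Q_a^{\mathbf x'}$ are independent at every point of $\Gamma_a$. If $d=2$, then $\Gamma_a$ has $2D^2$ points. If $d\ge3$, then $\Gamma_a$ is connected.*

*(b) Every element of $\mathcal P$ that vanishes on $\Gamma_a$ is a linear combination of $P_a^{\mathbf x}$ and $Q_a^{\mathbf x'}$.*

*(c) Let $a$ and $a'$ be adjacent. If $P_a^{\mathbf y}$ vanishes on $\Gamma_a$ and $P_{a'}^{\mathbf y}$ vanishes on $\Gamma_{a'}$, then $\mathbf y$ is a multiple of $\mathbf x$ on the union of the two sections.*

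*Proof.* Bertini's theorem states that a general hyperplane section of a smooth connected projective variety is smooth, and is connected if the variety has dimension at least two [21, II.8.18 and III.7.9]. Since $\pi_a$ is onto, two applications give (a). The number $2D^2$ is the intersection number of two curves of bidegree $(D,D)$.

By (a), $\Gamma_a$ is a reduced complete intersection. Its Koszul sequence

$$0\to\mathcal O(-\mathbf D)\to\mathcal O^{\oplus2}\to\mathcal I_{\Gamma_a}(\mathbf D)\to0$$

is therefore exact. Since $d\ge2$ and $H^0(\mathbb P^1,\mathcal O(-D))=0$, the Künneth formula gives $H^1(\mathbb X,\mathcal O(-\mathbf D))=0$. Taking global sections proves (b).

In (c), part (b) gives $\mathbf y=\alpha\mathbf x+\beta\boldsymbol\tau$ on $a+B$ and $\mathbf y=\alpha'\mathbf x+\beta'\boldsymbol\tau'$ on $a'+B$. Here

$$\tau[p]=c_p\,x'[2a+\mathbf D-p],\qquad \tau'[p]=c'_p\,x'[2a'+\mathbf D-p],$$

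where the nonzero constants $c_p,c'_p$ do not depend on $(\mathbf x,\mathbf x')$.

Choose three common samples $p_1,p_2,p_3$, and form the determinant of $\mathbf x,\boldsymbol\tau,\boldsymbol\tau'$ on them. The coefficient of $x[p_3]$ is $\tau[p_1]\tau'[p_2]-\tau[p_2]\tau'[p_1]$. Its two monomials in $\mathbf x'$ are distinct, because $p_1\ne p_2$ and $a\ne a'$. The determinant is thus generically nonzero, which forces $\alpha=\alpha'$ and $\beta=\beta'=0$. □

**Lemma 3.2.** *Let $d=2$, and fix a subspace $E\subset\mathbb C^\Omega$. For generic $(\mathbf x,\mathbf x')$ and all subsets $J_a\subset\Gamma_a$, the rank on $E$ of the functionals*

$$\{\mathbf y\mapsto P_a^{\mathbf y}(z):\ a\in\mathcal R,\ z\in J_a\}$$

*depends only on the cardinalities $|J_a|$.*

*Proof.* We use two published results.

- (Harris [17, Ch. III, §1].) For an irreducible complex projective curve, the monodromy group of its transversal hyperplane sections is the full symmetric group.
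- (Zariski [22, Ch. 4].) For an algebraic hypersurface $\Delta\subset\mathbb C^n$ and a general line $\Lambda$, every loop in $\mathbb C^n\setminus\Delta$ based on $\Lambda$ is homotopic to a loop in $\Lambda\setminus\Delta$.

*One section.* Let $\Delta\subset\mathcal P^2$ be the set of pairs $(P,Q)$ for which there are a point $z\in\mathbb X$ and a tangent direction $\xi$ with

$$P(z)=Q(z)=dP_z(\xi)=dQ_z(\xi)=0.$$

These are four independent linear conditions for each $(z,\xi)$. Hence $\Delta$ is the image, under a proper map, of a vector bundle over an irreducible variety, and it is closed and irreducible. By Bertini's theorem, $\Delta\ne\mathcal P^2$.

Over $\mathcal P^2\setminus\Delta$, the common zeros form a covering with $2D^2$ sheets. Fixing a smooth irreducible curve $P=0$ and varying $Q$, we see from Harris's theorem that its monodromy group is the full symmetric group. In particular, $\mathcal P^2\setminus\Delta$ is not simply connected, so $\Delta$ has codimension one. Each $\Delta_a=\pi_a^{-1}(\Delta)$ is therefore an irreducible hypersurface, and loops in its complement induce all permutations of $\Gamma_a$.

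*The hypersurfaces are distinct.* Suppose that $\Delta_a=\Delta_{a'}$ with $a\ne a'$. Changing $\mathbf x$ at a sample of $a+B$ outside $a'+B$ does not affect $\pi_{a'}$. Hence the subspace

$$\{R\in\mathcal P:\ \Delta+\mathbb C\,(R,0)=\Delta\}$$

contains a monomial. This subspace is invariant under $GL_2\times GL_2$, which acts irreducibly on $\mathcal P=\mathrm{Sym}^D\mathbb C^2\otimes\mathrm{Sym}^D\mathbb C^2$. It is thus all of $\mathcal P$. Since $(0,Q)\in\Delta$ for every $Q$, we obtain $\Delta=\mathcal P^2$, a contradiction.

*All sections.* The pairwise intersections of the $\Delta_a$ have codimension at least two, so a general line $\Lambda$ avoids them. Choose a standard system of loops in $\Lambda$, one around each point of $\Lambda\cap\bigcup_a\Delta_a$. By Zariski's theorem, the loops around points of $\Delta_a$ generate all permutations of $\Gamma_a$. For $a'\ne a$, these loops are contractible in $\Lambda\setminus\Delta_{a'}$, so they fix $\Gamma_{a'}$ pointwise. The joint monodromy group is therefore the product of the symmetric groups.

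Fix the cardinalities $|J_a|$. The tuples $(\mathbf x,\mathbf x',(J_a)_a)$ form a finite covering of the complement of $\bigcup_a\Delta_a$. The monodromy is transitive, so this covering is a connected complex manifold. On it, the functionals are locally the rows of a holomorphic matrix. Their rank thus equals its maximum outside a proper analytic subset. A generic $(\mathbf x,\mathbf x')$ avoids the projection of this subset, for each of the finitely many choices of cardinalities. □

## 4. RECOVERY ALGORITHM

The squared constraints of (P) are linear in $\mathbf X=\mathbf y\mathbf y^*$. Define

$$\mathcal A_{a,\theta}(\mathbf X)=\sum_{n,n'\in B}w[n]\overline{w[n']}\,X[a+n,a+n']\,e^{-j(n-n')\cdot\theta}.$$

Dropping the rank constraint gives the program of [3, 4] in $d$ dimensions.

---

**Algorithm 1** Semidefinite relaxation for STFT phase retrieval

**Input:** $\mathbf w$, $\mathcal S$ and the STFT magnitude.
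**Output:** Signal estimate $\hat{\mathbf x}$.

- Compute a solution $\hat{\mathbf X}$ of

$$\begin{aligned}&\text{minimize}&&\operatorname{trace}(\mathbf X)\\&\text{subject to}&&\mathcal A_{a,\theta}(\mathbf X)=|Y_a(\theta;\mathbf x)|^2\quad(a\in\mathcal S,\ \theta\in\Theta),\qquad \mathbf X\succeq0.\end{aligned}\tag{R}$$

- Return a leading eigenvector $\hat{\mathbf x}$ of $\hat{\mathbf X}$, with $\|\hat{\mathbf x}\|^2$ equal to its eigenvalue.

---

We call (R) *exact* if $\mathbf x\mathbf x^*$ is its only feasible point. In that case, Algorithm 1 returns $\mathbf x$ up to a global phase. Our first guarantee involves only the numbers of zeros, which are determined by the data.

**Theorem 4.1.** *For almost all $\mathbf x\in\mathbb C^\Omega$, (R) is exact under each of the following conditions.*

1. *$d=2$, $\mathcal S=\mathcal R$, and every section has at least $\lceil N/M\rceil^2+8$ zeros.*
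2. *$d=2$, $\mathcal S=\mathcal R_s$, every seed section has at least $(W/s+2)^2+8$ zeros, and every raster section has at least $(2L-W)_+^2$ zeros.*
3. *$d\ge3$, $\mathcal S=\mathcal R$, and every section has a zero.*

*Proof.* We may assume that $\mathbf x$ is nowhere-vanishing. Let $\mathbf X$ be feasible. Its constraints then hold for every $\theta$. Write $\mathbf X=\sum_{i=1}^r\mathbf v_i\mathbf v_i^*$, and put $v[p]=(v_1[p],\dots,v_r[p])\in\mathbb C^r$. Applying (1) to this vector-valued signal gives

$$\|Y_a(\theta;\mathbf v)\|^2=|Y_a(\theta;\mathbf x)|^2\qquad\text{for all }a\in\mathcal S\text{ and all }\theta. \tag{5}$$

*Conditions 1 and 3.* Evaluating (5) on $Z_a$ shows that each $\mathbf v_i$ lies in $\mathcal K(\mathbf x)$, which is $\mathbb C\mathbf x$ by Theorem 3.1. Hence $\mathbf X$ is a multiple of $\mathbf x\mathbf x^*$, and (5) shows that the multiple is one.

*Condition 2.* The seed is itself a raster, with step 1, on a square of side $W+s-1$. Since $\lceil(W+s-1)/s\rceil\le W/s+2$, the first case shows that $\mathbf X$ agrees with $\mathbf x\mathbf x^*$ on this square. There is thus a unit vector $\mathbf e\in\mathbb C^r$ such that $v[p]=x[p]\mathbf e$ there. On all of $\Omega$, write

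$$v[p]=(x[p]+h[p])\,\mathbf e+u[p],\qquad h[p]\in\mathbb C,\quad u[p]\perp\mathbf e. \tag{6}$$

Call a set of samples *settled* if $\mathbf h$ and $\mathbf u$ vanish on it. Section $(0,0)$ is settled, and we must show that $\Omega$ is.

For a given section, let $Y$, $H$ and $U$ be the transforms of $\mathbf x$, $\mathbf h$ and $\mathbf u$. Then (5) becomes

$$H\bar Y+\bar HY+|H|^2+\|U\|^2=0. \tag{7}$$

This identity has two consequences:

- (A) $H$ vanishes at every zero of $Y$.
- (B) If $H\equiv0$, then $U\equiv0$, and the section is settled.

Consider the raster positions and midpoints along one coordinate axis. Consecutive positions differ by at most $\lceil L/2\rceil\le W/2$. If one section is settled, the next therefore has a settled initial strip of width at least $W/2$. By Lemma 4.1, $\mathbf h$ also vanishes on the opposite strip of the same width. These strips cover the section, so (B) settles it. By induction, all sections along both axes are settled.

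Now visit the remaining raster positions in lexicographic order. When $a$ is reached, the sections $a-(L,0)$ and $a-(0,L)$ are settled. Hence so are the strips $n_1<T$ and $n_2<T$ of section $a$. By Lemma 4.1, $\mathbf h$ also vanishes on the strips $n_1\ge W-T$ and $n_2\ge W-T$. The restriction of $\mathbf h$ to the section is thus supported on the core. By (A) and part 3 of Theorem 3.1, this restriction is zero, and (B) settles the section.

Hence $v[p]=x[p]\mathbf e$ on $\Omega$, and $\mathbf X=\mathbf x\mathbf x^*$. □

**Lemma 4.1.** *Let $d=2$, let $\mathbf x$ be nowhere-vanishing, and suppose that (7) holds for section $a$. Let $1\le t<W$ and $i\in\{1,2\}$. If $h[a+n]=0$ and $u[a+n]=0$ for all $n\in B$ with $n_i<t$, then $h[a+n]=0$ for all $n\in B$ with $n_i\ge W-t$.*

*Proof.* Take $i=1$ and expand in $z_1=e^{-j\theta_1}$:

$$Y=\sum_{m=0}^{W-1}Y^{(m)}(\theta_2)\,z_1^m,\qquad H=\sum_{m=t}^{W-1}H^{(m)}(\theta_2)\,z_1^m.$$

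Suppose that the claim fails, and let $\ell\ge W-t$ be the largest index with $H^{(\ell)}\not\equiv0$. The terms $\bar HY$, $|H|^2$ and $\|U\|^2$ contain no power of $z_1$ above $W-1-t$. The coefficient of $z_1^\ell$ in (7) is therefore $H^{(\ell)}\overline{Y^{(0)}}$. This is a product of two nonzero trigonometric polynomials, so it cannot vanish identically. □

We now count the zeros of a Gaussian signal. This gives the main result.

**Theorem 4.2.** *For $\rho\ge1$ and $0<\epsilon<1$, there are constants $C,c>0$, depending only on $\rho$ and $\epsilon$, with the following property. Let $\mathbf w$ be nowhere-vanishing and $\rho$-flat, let $W\ge16\rho$ and $L<W$, and let $\mathbf x$ have i.i.d. standard complex Gaussian entries. Then (R) is exact with probability at least $1-CM^de^{-cW^2}$ in each of the following cases.*

1. *$d=2$, $\mathcal S=\mathcal R$, and*
$$L+\frac{W-L}{M}\le(1-\epsilon)\sqrt\kappa.$$
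2. *$d=2$, $W\le N/2$, $\mathcal S=\mathcal R_s$ with $s=\lceil2W/\sqrt\kappa\,\rceil$, and*
$$2L\le W+(1-\epsilon)\sqrt\kappa.$$
*Here $2\le s\le16\rho$.*
3. *$d\ge3$ and $\mathcal S=\mathcal R$.*

*Proof.* Let $d=2$. We first bound $\kappa$. A strip of width $2\lambda W$, in any direction, contains at most $W(3\lambda W+1)$ points of $B$. For $\lambda=1/(12\rho)$, it therefore carries at most half of the energy of $\mathbf w$. Thus $\Sigma\succeq\frac12\lambda^2W^2I$. Also, each diagonal entry of $\Sigma$ is at most $W^2/4$. Hence

$$\frac{W^2}{50\rho^2}\le\kappa\le\frac{\pi W^2}{2}, \tag{8}$$

which gives the stated bounds on $s$.

By (8), Lemma 4.2 and a union bound, all sections have at least $(1-\epsilon/2)\kappa$ zeros with the stated probability. Theorem 4.1 requires at most $(1-\epsilon)\kappa+O(W)$ zeros in a raster section, and at most $\kappa/4+O(W)$ in a seed section. By (8), both requirements are met once $W$ exceeds a constant depending on $\rho$ and $\epsilon$. Smaller values of $W$ are covered by enlarging $C$. This proves cases 1 and 2.

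For $d\ge3$, set $\theta_3=\dots=\theta_d=0$ in (1). The result is a bivariate polynomial whose coefficients are independent complex Gaussians with variances $\sum_{n_3,\dots,n_d}|w[n]|^2$. It is distributed as a two-dimensional section with a $\rho$-flat window. By (8) and Lemma 4.2, it has a zero with probability at least $1-Ce^{-cW^2}$. A union bound and Theorem 4.1 prove case 3. □

**Lemma 4.2.** *Let $d=2$, let $\mathbf w$ be nowhere-vanishing and $\rho$-flat, and let $\mathbf x$ have i.i.d. standard complex Gaussian entries. Then $\mathbb Ek_a=\kappa$. For every $\eta>0$, there are $C,c>0$, depending only on $\eta$ and $\rho$, such that*

$$\Pr\{k_a<\kappa-\eta W^2\}\le Ce^{-cW^2}.$$

*Proof.* Put $g[n]=x[a+n]$, and consider the stationary Gaussian field

$$F(t)=\frac1{\|\mathbf w\|}\sum_{n\in B}w[n]g[n]e^{-jn\cdot t/W},\qquad t\in(\mathbb R/2\pi W\mathbb Z)^2,$$

as a map into $\mathbb R^2$. By (3) and Lemma 3.1(a), it almost surely has at most $2W^2$ zeros, all nondegenerate.

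*The mean.* We use the weighted Kac–Rice formula [23, Theorems 6.2 and 6.4]. The density of $F(0)$ at the origin is $1/\pi$. For a bounded continuous function $\phi$ of the field and its first two derivatives near a point, the formula therefore reads

$$\mathbb E\sum_{t:F(t)=0}\phi(F(t+\cdot))=4\pi W^2\,\mathbb E\big[\,|\det F'(0)|\,\phi(F)\ \big|\ F(0)=0\big]. \tag{9}$$

Given $F(0)=0$, the two rows of $F'(0)$ are independent centered Gaussian vectors with covariance $\Sigma/(2W^2)$. The mean absolute determinant of a standard real $2\times2$ Gaussian matrix is one. Taking $\phi=1$ gives $\mathbb Ek_a=2\pi\sqrt{\det\Sigma}=\kappa$.

*Stable zeros.* We may assume that $\kappa>\eta W^2$. Let $\sigma(t)$ be the smaller singular value of $F'(t)$, and let $\mu(t)=\sup_{|t'-t|\le1}\|F''(t')\|$. For $0<\delta<1$, call a zero *stable* if $\sigma(t)\ge\delta$ and $\mu(t)\le1/\delta$. Taking $\phi=\min(1,\delta/\sigma+\delta\mu)$ in (9) bounds the expected number of unstable zeros by

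$$4\pi W^2\delta\ \mathbb E\big[\,\|F'(0)\|+\|F'(0)\|^2\mu(0)\ \big|\ F(0)=0\big].$$

Every partial derivative of $F$ is a centered Gaussian with variance at most one, also after conditioning. The Sobolev inequality on the unit disc thus bounds the conditional mean of $\mu(0)^2$ by an absolute constant. By Cauchy–Schwarz, the display is at most $C_0\delta W^2$ with $C_0$ absolute. Choose $\delta$ so that $C_0\delta\le\eta/3$.

Let $\mathcal G$ be the set of $\mathbf g$ that have at least $\kappa-2\eta W^2/3$ stable zeros. The number of stable zeros is at most $2W^2$ and has mean at least $\kappa-\eta W^2/3$. Hence

$$\Pr(\mathcal G)\ge\eta/6. \tag{10}$$

*Persistence.* At a stable zero $t$, Taylor's formula gives

$$|F(t+\xi)-F'(t)\xi|\le\delta|\xi|/2\qquad\text{for }|\xi|\le\delta^2.$$

There is thus no other zero within distance $\delta^2$, and the discs of radius $\delta^2/2$ about the stable zeros are disjoint. On the boundary of each disc, $|F|\ge\delta^3/4$ and $F$ has winding number $\pm1$.

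Perturb $\mathbf g\in\mathcal G$ by a vector of norm at most $\gamma W$, and let $G$ be the resulting change in $F$. Parseval's identity and flatness give

$$\int|\partial^\alpha G|^2\le4\pi^2\rho\,\gamma^2W^2\qquad\text{for every multi-index }\alpha.$$

On each disc, the Sobolev inequality gives $\sup|G|^2\le C_\delta\sum_{|\alpha|\le2}\int_{\rm disc}|\partial^\alpha G|^2$. Consequently, $\sup|G|\ge\delta^3/4$ on at most $C'_\delta\rho\gamma^2W^2$ discs. On every other disc the winding number is unchanged, so $F+G$ has a zero there.

Choose $\gamma>0$ so that $C'_\delta\rho\gamma^2\le\eta/3$. Then every vector within distance $\gamma W$ of $\mathcal G$ has at least $\kappa-\eta W^2$ zeros. The Gaussian concentration inequality [24] states that

$$\Pr(\mathcal G)\,\Pr\{\operatorname{dist}(\mathbf g,\mathcal G)\ge\gamma W\}\le e^{-\gamma^2W^2/4}.$$

Together with (10), this proves the lemma. □

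The next corollary is the analogue, for complex images, of the success region observed in [3]. Its probability bound does not depend on the size of the image.

**Corollary 4.1.** *Let $d=2$ and $\mathcal S=\mathcal R$, let the window be rectangular, and let $2L\le W\le N/2$. For $\mathbf x$ with i.i.d. standard complex Gaussian entries, (R) is exact with probability at least $1-Ce^{-cW^2}$, where $C$ and $c$ are absolute constants.*

*Proof.* We may assume that $W\ge16$. The hypotheses give $M\ge3$, and

$$L+(W-L)/3\le2W/3\le0.95\sqrt\kappa.$$

Case 1 of Theorem 4.2 thus applies to the $3\times3$ block of positions at the origin. With the stated probability, these sections are settled in the sense of (6). Since $T\ge W/2$, Lemma 4.1 and (B) settle all other sections in lexicographic order. □

**Remark 4.1.** Case 2 of Theorem 4.2 cannot be obtained from the zeros alone. Lemma 4.2 gives

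$$\mathbb E|k_a-\kappa|=2\,\mathbb E(\kappa-k_a)_+=o(W^2).$$

For fixed $\rho$ and $W,M\to\infty$, Markov's inequality shows that either scan has $(1+o(1))M^2\kappa$ zeros in total, with probability tending to one. There are $N^2\ge M^2L^2$ unknowns. If $L\ge(1+\epsilon)\sqrt\kappa$, the zeros therefore leave a solution space of dimension proportional to $N^2$. For the rectangular window with $L\approx0.86W$, this dimension is at least $0.29N^2$. Nevertheless, (R) is exact on the seeded raster with probability tending to one, provided that $\log M=o(W^2)$.

## 5. NUMERICAL EXAMPLES

In this section, we evaluate the two-dimensional conditions of Theorem 4.2. The values are computed from (2), not from simulations. The table considers separable windows and lists overlaps $1-L/W$ that suffice when $W$ and $M$ are large and $\log M=o(W^2)$.

| Window | Limit of $\kappa/W^2$ | Raster | Seeded raster |
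|---|---|---|---|
| Rectangular | $\pi/6\approx0.524$ | 27.7% | 13.9% |
| Sine | $\pi/6-1/\pi\approx0.205$ | 54.7% | 27.4% |
| Hamming | $\approx0.147$ | 61.7% | 30.9% |

The seeded raster halves the sufficient overlap. By (8), it brings this overlap below 50% for every large nowhere-vanishing $\rho$-flat window, by a margin that depends only on $\rho$.

Formula (2) also guides the design of windows. Let $8$ divide $W$, and let $w[n]=7$ on the four corner squares of side $W/8$ and $w[n]=1$ elsewhere. This window is $(49/4)$-flat, and

$$\Sigma/W^2\to\tfrac{127}{768}I,\qquad \kappa/W^2\to\tfrac{127\pi}{384}>1.03.$$

For large $W$, case 1 of Theorem 4.2 then holds for every $L<W$. With this window, an overlap of one row or column suffices on the plain raster.

## 6. FUTURE WORK

For $d\ge3$, and for the last window of Section 5, the condition $L<W$ cannot be improved. For other windows in two dimensions, our conditions are only sufficient. We have not located the exact transition of (R), and we do not know whether the extra positions of the seeded raster are needed. All results concern complex signals and noiseless data, so real signals and quantitative noise bounds remain to be treated. Finally, a one-dimensional Gaussian section almost surely has no zeros, so our method does not decide the one-dimensional conjecture of [3, 5].
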